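# How Far Entropy Accumulation under Post-Quantum Assumptions Can Be Parallelized

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical verifier can certify randomness from one efficient quantum device by repeating the preimage and equation tests of Brakerski et al. Merkulov and Arnon-Friedman analyzed $n$ sequential repetitions using entropy accumulation. We study the parallel version, which has four messages in total. Its certifiable entropy is governed by the number $t$ of failed preimage tests that the verifier forgives.

Assume noisy trapdoor claw-free functions with an adaptive hardcore bit, polynomially secure against quantum advice, with security parameter $\lambda$. Fix $e<1/2$ and $\delta>0$. Let a sufficiently small constant fraction of the instances be equation tests, of which a fraction $e$ may fail. For polynomially bounded $n$ with $n/(t+1)=\omega(\log^2\lambda)$, we prove smooth min-entropy at least $(1-h(e)-\delta)\,n/(t+1)$ against an entangled adversary, where $h$ is the binary entropy. The smoothing is negligible whenever acceptance has inverse-polynomial probability. For $t=0$, the rate $1-h(e)$ is optimal.

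Conversely, no efficient black-box reduction from a true falsifiable assumption certifies more than $O(n\log^3\lambda/(t+1))$ bits in this output. The reduction may rewind the device but may not act directly on its internal register. With $r$ sequential batches, the bound grows by a factor $r$. If a constant fraction of failed preimage tests is forgiven, such a proof of linear entropy therefore needs $\Omega(n/\log^3\lambda)$ rounds.

## 1. Introduction

A device-independent protocol draws its conclusions from classical messages exchanged with untrusted hardware. With a single device, these conclusions rest on its inability to break a post-quantum primitive while the protocol runs. Brakerski, Christiano, Mahadev, Vazirani and Vidick [BCM+21] showed that this suffices to produce bits that are random even to an unbounded adversary entangled with the device.

One instance of their protocol has four messages. The verifier sends the key of a pair of trapdoor claw-free functions, and the device returns an image $y$. An honest device now holds a superposition of the two *openings* $(0,x_0)$ and $(1,x_1)$ of $y$. The verifier asks either for an opening (the *preimage test*) or for a linear equation in $x_0\oplus x_1$ (the *equation test*). The first bit of the opening is the output.

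Merkulov and Arnon-Friedman [MAF23] gave a modular analysis of $n$ instances. They bound the von Neumann entropy of one instance and then apply the entropy accumulation theorem (EAT) [DFR20]. The resulting smooth min-entropy is linear in $n$, even if a small constant fraction of the tests fail.

### 1.1 Motivation

Both analyses run the instances one after another. Producing $n$ bits then takes $\Omega(n)$ round trips, however good the single-instance bound is. The EAT requires this order. We ask whether the security proof can do without it.

Existing results in the plain model do not settle the question.

- Mahadev, Vazirani and Vidick [MVV22] certify many bits in constant rounds, using a modified protocol with lossy keys. They do not treat quantum side information, and their error is polynomial in the device's failure probability.
- Parallel rigidity theorems [FWZ22, GMP22] have errors that grow polynomially with the number of instances.
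- Later work [MA25, MA26, MAv26] improves single-round bounds and weakens the assumptions. Its linear entropy bounds use sequential repetition.

Protocols with few messages are known in the random oracle model [CKM+26, JMR26], and parallel protocols are known for two non-communicating devices [JMS20]. We know of no earlier constant-round, plain-model protocol with constant entropy per instance and negligible error against entangled adversaries under polynomial hardness. We also know of no earlier lower bound on the rounds needed for entropy accumulation in this setting.

### 1.2 Main ideas and results

We run $n$ instances in $r$ parallel batches and forgive $t$ failed preimage tests. The assumption is the one used in [MAF23].

**Accumulation in parallel (Theorem 12).** Take $r=1$, a sufficiently small constant fraction of equation tests, and $n/(t+1)=\omega(\log^2\lambda)$. We certify $(1-h(e)-\delta)\,n/(t+1)$ bits, where $e<1/2$ is the tolerated equation error rate. For $t=0$, an efficient attack shows that $1-h(e)$ cannot be improved.

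The difficulty is that the device sees all challenges together. We first rewind it to states in which almost all openings are available. Claw-freeness lets us measure their first bits before the challenge is chosen. Conditioning on success then reveals only $O(\log\lambda)$ bits about the challenge, so a typical position has nearly the same entropy whether or not it is tested. The Rényi chain rule underlying the EAT combines these bounds over about $\sqrt n$ blocks.

**A nearly matching limit (Theorem 16 and Corollary 17).** Efficient black-box reductions certify at most $O(rn\log^3\lambda/(t+1))$ bits in the output. For $r=1$ this matches the first result up to $O(\log^3\lambda)$. For $t=\Theta(n)$, it shows that the number of rounds in [MAF23] is optimal up to the same factor for black-box proofs of linear entropy.

The example starts from an honest device that erases a few of its openings. Erasures damp the high-degree Fourier components through which a rewinding algorithm could examine the answers jointly. We can therefore draw the answers from a few cosets of a small code. The resulting device is inefficient and has little entropy, but it is indistinguishable from the efficient one. This limits proofs; it is not an efficient attack.

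Several ingredients have precedents. The rewinding decomposition is in the spirit of [MW05, CCY20]. Lemma 8 is a form of collapsing [Unr16], whose connection to binding for bits appears in [DS23]. The information bound in Lemma 9 follows parallel repetition arguments such as [JPY14]. The limit uses the simulatable-attack method of [GW11] and Zhandry's small-range distributions [Zha12].

## 2. Preliminaries

Logarithms are binary. We write $\mathrm{negl}$ for a negligible function of $\lambda$. Smoothing is in purified distance. *Efficient* means a polynomial-size quantum circuit with polynomial-size quantum advice independent of the keys. Because this model is non-uniform, one negligible function bounds the advantage of all circuits of a given polynomial size.

### 2.1 Tools in quantum information theory

We write $H_\alpha(B|E)_\rho=-D_\alpha(\rho_{BE}\|1\otimes\rho_E)$, where $D_\alpha$ is the sandwiched Rényi divergence.

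**Definition 1 (List guessing).** For a sub-normalized state $\rho=\sum_b|b\rangle\langle b|\otimes\rho_b$, let
$$g_L(B|E)_\rho=\max\Big\{\sum_b\mathrm{Tr}(Q_b\rho_b):\ 0\le Q_b\le 1,\ \sum_bQ_b\le L\cdot 1\Big\}.$$
We call a feasible family $(Q_b)$ a *list*. The quantity $g_L$ is at most $\mathrm{Tr}\rho$, increases with $L$, and is monotone and subadditive in $\rho$.

**Lemma 2.**

(a) If $\rho$ is normalized and $g_L(B|E)\le\gamma<1/2$, then $H_{\min}^{\sqrt{2\gamma}}(B|E)\ge\log L$.

(b) If $\rho$ is normalized and $\theta>0$, then $g_L(B|E)\le\big(L\,2^{-H_{1+\theta}(B|E)}\big)^{\theta/(1+\theta)}$.

(c) Let $B,U,V$ be classical. Suppose $V$ takes at most $K_1$ values, and each pair $(u,v)$ occurs with at most $K_2$ values of $B$. Then for every $\gamma>0$,
$$g_L(U|VE)\le 2g_{K_1K_2L/\gamma}(B|E)+2\gamma.$$

*Proof.* (a) Semidefinite duality gives $\sigma,\Delta\ge0$ with $\rho\le1\otimes\sigma+\Delta$ and $L\,\mathrm{Tr}\sigma+\mathrm{Tr}\Delta\le\gamma$. The Datta–Renner lemma [DR09, TCR09] then gives a sub-normalized $\tilde\rho\le1\otimes\sigma$ within purified distance $\sqrt{2\mathrm{Tr}\Delta}$ of $\rho$. Its min-entropy is at least $-\log\mathrm{Tr}\sigma\ge\log L$.

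(b) Apply data processing to the test $\sum_b|b\rangle\langle b|\otimes Q_b$. This gives $2^{-\theta H_{1+\theta}}\ge g_L^{1+\theta}L^{-\theta}$.

(c) Let $(Q_{u,v})_u$ be a list for each $v$. Let $\bar Q_b$ be the sum of $Q_{u,v}$ over the pairs that occur with $b$, so that $\sum_b\bar Q_b\le K_1K_2L$. Let $P_b$ project onto the eigenvalues of $\bar Q_b$ that are at least $\gamma$. Then $\sum_bP_b\le K_1K_2L/\gamma$. For every triple that occurs,
$$Q_{u,v}\le2P_bQ_{u,v}P_b+2(1-P_b)Q_{u,v}(1-P_b)\le2P_b+2\gamma.\qquad\square$$

**Lemma 3 (Accumulation over blocks).** Let $\rho_{B_1\dots B_mE}$ be normalized, with each $B_j$ a classical $\ell$-bit string, and let $0<\theta<1/(\ell+2)$. Suppose that
$$H(B_j|B_{<j}E)_{M\rho M^\dagger/q}\ge h_0$$
for every $j$ and every contraction $M$ on $B_{<j}E$ that is block diagonal in the classical registers and satisfies $q=\mathrm{Tr}(M\rho M^\dagger)\ge2^{-\theta m\ell}$. Then
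$$H_{1+\theta}(B_1\dots B_m|E)\ge m\big(h_0-\theta(\ell+2)^2\big).$$

*Proof.* Put $\alpha=1+\theta$, $a=\theta/\alpha$ and $\omega=\rho_{B_{<j}E}$. The chain rule [DFR20, Theorem 3.2] states that
$$H_\alpha(B_{\le j}|E)_\rho=H_\alpha(B_{<j}|E)_\rho+H_\alpha(B_j|B_{<j}E)_{M\rho M^\dagger/q},$$
where $M=(\omega^{1/2}\rho_E^{-a}\omega^{1/2})^{\alpha/2}\omega^{-1/2}$. Here $q=2^{-\theta H_\alpha(B_{<j}|E)}\ge2^{-\theta m\ell}$.

The operator $M^\dagger M$ is the compression, to the support of $\omega$, of
$$\rho_E^{-a/2}\big(\rho_E^{-a/2}\omega\rho_E^{-a/2}\big)^\theta\rho_E^{-a/2}.$$
Since $B_{<j}$ is classical, $\omega\le1\otimes\rho_E$. Operator monotonicity of $x^\theta$ and the identity $(1-a)\theta=a$ give $M^\dagger M\le1$. The hypothesis therefore applies to $M$.

Finally, [DFR20, Appendix B] gives $H_\alpha(A|E)\ge H(A|E)-\theta\log^2(1+2\dim A)$ whenever $\theta<1/\log(1+2\dim A)$. Sum over $j$. $\square$

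For a bit $B$ with sub-normalized conditional states $\rho_0,\rho_1$ on $E$, put $F(B|E)_\rho=2\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$.

**Lemma 4.** For normalized $\rho$, we have $H(B|E)\ge1-h\big((1-F(B|E))/2\big)$.

*Proof.* By Uhlmann's theorem there are purifications $v_b$ of $\rho_b$ with $2\langle v_0|v_1\rangle=F$. In the state $|0\rangle v_0+|1\rangle v_1$, a Hadamard measurement of the qubit gives $1$ with probability $(1-F)/2$. Apply the uncertainty relation $H(Z|E)+H(X)\ge1$ for the two qubit bases [BCC+10]. $\square$

### 2.2 Post-quantum cryptography

We use a noisy trapdoor claw-free (NTCF) family as defined in [BCM+21, MAF23]. Such a family exists under the Learning with Errors assumption. A pair $(b,x)$ is an *opening* of $y$ if it passes the public check $\mathrm{Chk}_k(b,x,y)$. We need four consequences of the definition.

1. **Uniqueness.** For each key, $y$ and $b$, there is at most one opening $(b,x)$.
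2. **Adaptive hardcore bit.** Using the trapdoor, one efficiently assigns a score $s\in\{0,\pm1\}$ to an equation answer $(u,d)$. It is $(-1)^{u+d\cdot(x_0\oplus x_1)}$ if $y$ and $d$ are admissible, and $0$ otherwise. The answer is valid if $s=1$. For every efficient algorithm that outputs $(y,b,x,u,d)$ given $k$, we have $|\mathbb E[\mathrm{Chk}_k(b,x,y)\,s]|\le\mathrm{negl}$.
3. **Claw-freeness.** An efficient algorithm finds both openings of an image with only negligible probability.
4. **Honest preparation.** Up to negligible error, an efficient circuit maps a qubit $\sum_b\alpha_b|b\rangle$ to an image $y$ with two openings and the state $\sum_b\alpha_b|b,x_b\rangle$. The image is independent of the qubit. A Hadamard measurement then gives a valid equation on input $|+\rangle$ and an invalid one on input $|-\rangle$.

**Lemma 5 ([Zha12, Zha15]).** A $q$-query quantum algorithm distinguishes a random permutation of an $N$-element set from a random function with advantage $O(q^3/N)$. For every $R$, there is a distribution on functions with at most $R$ values that such an algorithm distinguishes from a random function with advantage $O(q^3/R)$.

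## 3. Parallel randomness certification

**Protocol 1.** The parameters are $n,r,t,\beta,e$, with $n$ polynomially bounded. Divide $[n]$ into $r$ batches. For each batch in turn:

1. The verifier sends an independent key $k_i$ for every position $i$ of the batch.
2. The device returns images $y_i$.
3. The verifier sends independent bits $c_i$ with $\Pr[c_i=1]=\beta$.
4. The device returns an opening $(b_i,x_i)$ where $c_i=0$, and an equation $(u_i,d_i)$ where $c_i=1$.

The verifier accepts, an event denoted $\Omega$, if at most $t$ openings and at most $e\beta n$ equations are invalid in total. The output is $O_i=b_i$ for a valid opening, and $O_i=\perp$ otherwise.

For $r=n$ this is the protocol of [MAF23] with every round tested, except that the two kinds of failure are counted separately.

The adversary holds a register $E$ purifying the device's initial state. She also receives the challenge $C$ and the classical data $X$, consisting of the keys, trapdoors and images. We write $\bar E=XE$. The answers in Step 4 remain private.

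In Sections 3.1–3.3 we take $r=1$, $t=0$ and $n=\omega(\log^2\lambda)$, and the device is efficient. It may append any string to its images, which is then included in $X$. Given $e<1/2$ and $\delta>0$, fix constants $\eta>0$ and $\beta\in(0,1/8]$ with
$$e+6\eta<\tfrac12,\qquad h(e+6\eta)+6\eta\le h(e)+\delta,\qquad h(2\beta)+2\beta\le\eta.\tag{1}$$
Put $L=2^{(1-h(e)-\delta)n}$.

### 3.1 Reduction to states that hold openings

After Step 2, the device and adversary share a pure state $\psi$, which depends on $X$. On challenge $c$, the device applies a unitary $U_c$ and its answer register is measured. To *measure a function of the answer to $c$* means to apply $U_c$, measure only that function, and apply $U_c^\dagger$. For fixed $c$, these measurements commute.

Let $V_c$ project onto the answers to $c$ whose openings are all valid. Measuring $V_c$ needs no trapdoor. Let $S=\{i:c_i=0\}$, and let $\mathbb E$ average over $X$ and a fresh challenge $c$.

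A *rewound state* is a sub-normalized vector
$$\phi=V_{c'}(1-V_{c^{(j-1)}})\cdots(1-V_{c^{(1)}})\psi,$$
where $j$ is polynomially bounded, the challenges are fixed independently of $X$, and $c'$ has at most $2\beta n$ ones. It can be prepared efficiently without trapdoors, by a procedure that may abort. Let $\rho[\phi]$ be the sub-normalized state of $OC\bar E$ obtained by answering a fresh challenge from $\phi$ and keeping the accepted outcomes.

**Lemma 6.** If $g_L(O|C\bar E)_{\rho[\phi]}$ is negligible for every rewound state, then so is $g_L(O|C\bar E)_{\rho[\psi]}$.

*Proof.* Fix an optimal list for $\rho[\psi]$. Its value on $\rho[\phi]$ has the form $\|\phi\|_*^2=\mathbb E\langle\phi|\Gamma_c|\phi\rangle$ with $0\le\Gamma_c\le V_c$. Thus $\|\cdot\|_*$ is a seminorm.

Put $W=\mathbb E_cV_c$. For any polynomial $N$,
$$\psi=(1-W)^N\psi+\sum_{j=1}^NW(1-W)^{j-1}\psi.$$
The first term has squared seminorm at most $\max_{x\in[0,1]}x(1-x)^{2N}\le1/N$. Each other term is an average of rewound states, apart from a weight $2^{-\Omega(n)}$ on challenges $c'$ with too many ones. Hence $\|\psi\|_*\le N^{-1/2}+\mathrm{negl}$ for every polynomial $N$. $\square$

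Fix a rewound state $\phi$. The acceptance test may use any trapdoor, so we replace it by a test that uses few. Let $S'=\{i:c'_i=0\}$, $m=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor|S'|/(m+1)\rfloor$. Both $m$ and $\ell$ are $\omega(\log\lambda)$.

Given disjoint blocks $I_0,\dots,I_m\subseteq S'$ of size $\ell$, let $w_j$ count the invalid equations in $I_j$. Let $P_c$ project onto the answers with all openings valid and $w_0\le(e+2\eta)\beta\ell$. Measuring $P_c$ needs only the trapdoors in $I_0$.

**Lemma 7.** The blocks can be fixed so that the following events have negligible probability when a fresh challenge is answered from $\phi$:

(i) the verifier accepts but $P_c$ fails;

(ii) $P_c$ holds but $w_j>(e+4\eta)\beta\ell$ for some $j$.

*Proof.* Choose the blocks uniformly. Given the answer, the $w_j$ are hypergeometric with a common mean. By Hoeffding's inequality, all are within $\eta\beta\ell$ of this mean except with negligible probability. This excludes (ii). On acceptance the mean is at most $e\beta\ell/(1-2\beta)\le(e+\eta)\beta\ell$, which excludes (i). Fix the blocks by averaging. $\square$

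Put $A=I_1\cup\dots\cup I_m$. For $i\in A$, let $\Pi_{i,b}$ project onto the answers to $c'$ whose $i$th entry begins with $b$. For $U\subseteq A$ and $a\in\{0,1\}^U$, write $\phi_a=\prod_{i\in U}\Pi_{i,a_i}\phi$. These vectors lie in the range of $V_{c'}$. On that range, by uniqueness, reading a whole opening is the same measurement as reading its first bit.

For an observable $R$ on the device and operators $N_a$ on $E$, define
$$\langle R\otimes N\rangle_U=\mathbb E\sum_{a\in\{0,1\}^U}\langle\phi_a|R\otimes N_a|\phi_a\rangle.$$
This is the expectation when the bits in $U$ are measured before the challenge is answered.

**Lemma 8 (Early measurement).** Let $U\subseteq U'\subseteq A$ be efficiently computable from $c$. Let $R$ be a $\{0,\pm1\}$-valued function of the answer to $c$, efficiently computable without the trapdoors in $U'\setminus U$. Let $N$ be a Hermitian contraction on $E$ that depends arbitrarily on $X$, $c$ and the bits in $U$. Then
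$$\big|\langle R\otimes N\rangle_U-\langle R\otimes N\rangle_{U'}\big|\le\mathrm{negl}.$$

*Proof.* Add the positions of $U'\setminus U$ one at a time. Adding $i$ removes the cross term
$$2\,\mathrm{Re}\,\mathbb E\sum_a\langle\phi_a|\Pi_{i,1}R\,\Pi_{i,0}\otimes N|\phi_a\rangle.\tag{2}$$
Here $a$ ranges over the bits measured so far, and only challenges with $i\in U'\setminus U$ contribute. Since $N$ commutes with the device's operators, Cauchy–Schwarz bounds the absolute value of (2) by $2\sqrt{p_i}$, where
$$p_i=\mathbb E\sum_a\|V_{c'}\Pi_{i,1}R\,\Pi_{i,0}\phi_a\|^2.$$

The following algorithm finds a claw for $k_i$ with probability at least $p_i$. It samples $c$ and the other keys with their trapdoors, prepares $\phi$, measures $a$, and reads the opening at $i$. It then applies $R$, aborting on eigenvalue $0$ and applying the sign coherently otherwise. Finally, it reads the opening at $i$ again. By claw-freeness, $p_i$ is negligible. $\square$

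### 3.2 Single-block entropy

Consider the experiment that measures all bits of $A$ into a register $B$, chooses $c$, and keeps the outcome if $P_c$ holds. With $D$ denoting the device, define
$$\tau^c_{B\bar E}=\mathbb E_X\sum_{a\in\{0,1\}^A}|a,X\rangle\langle a,X|\otimes\mathrm{Tr}_D\big(P_c|\phi_a\rangle\langle\phi_a|P_c\big),\qquad\tau=\mathbb E_c\tau^c.$$
Replacing $P_c$ by $1$ gives a sub-normalized state $\tau^*$ with $\tau^c\le\tau^*$ for all $c$.

**Lemma 9.** Let $I=I_j$ with $j\ge1$. Let $M$ be a contraction on $E$, controlled by $X$ and $B_{A\setminus I}$. Suppose $q=\mathrm{Tr}(M\tau M^\dagger)$ is at least a fixed inverse polynomial, and put $\sigma=M\tau M^\dagger/q$. For large $\lambda$,
$$H(B_I|B_{A\setminus I}\bar E)_\sigma\ge\ell\big(1-h(e+6\eta)\big).$$

*Proof.* Put $N=M^\dagger M$. Let $s_i$ be the score at position $i$, with $s_i=0$ if $c_i=0$. Put $R_i=P_cs_i$.

**1. The score is high before bit $i$ is measured.** Let $\mathrm{Bad}$ project onto the outcomes where $P_c$ holds but
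$$\sum_{i\in I}s_i<(1-2e-9\eta)\beta\ell.$$
The sum is at least $\sum_{i\in I}c_i-2w_j$. By Lemma 7(ii) and Hoeffding's inequality, $\langle\mathrm{Bad}\otimes1\rangle_\emptyset$ is negligible. Measuring $\mathrm{Bad}$ needs only the trapdoors in $I_0\cup I$, so $\langle\mathrm{Bad}\otimes1\rangle_{A\setminus I}$ is negligible by Lemma 8. Since $0\le N\le1$,
$$\sum_{i\in I}\langle R_i\otimes N\rangle_{A\setminus I}\ge(1-2e-9\eta)\beta\ell\,\langle P_c\otimes N\rangle_{A\setminus I}-\mathrm{negl}.$$
Apply Lemma 8 to both sides, noting that $\langle P_c\otimes N\rangle_A=q$. We obtain
$$\sum_{i\in I}\langle R_i\otimes N\rangle_{A\setminus\{i\}}\ge(1-2e-9\eta)\beta\ell q-\mathrm{negl}.\tag{3}$$

**2. The score is low afterwards.** Prepare $\phi$, read all openings in $A$, and then obtain the answer to $c$. We claim that $\sum_{i\in I}s_i>\eta\beta\ell$ has negligible probability.

Multiply the scores by independent random signs, one at a time. At step $i$, let $f(s_i)$ be the indicator of the event, with the other entries fixed. The step changes its probability by $\mathbb E[s_i\chi]/2$, where $\chi=f(1)-f(-1)\in\{0,1\}$.

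The bit $\chi$ can be computed without trapdoor $i$. Consider the algorithm that outputs its opening and equation at $i$ when $c_i=\chi=1$, and otherwise aborts. The adaptive hardcore bit property shows that $\mathbb E[s_i\chi]$ is negligible. Once all signs are random, Hoeffding's inequality proves the claim. Therefore
$$\sum_{i\in I}\langle R_i\otimes N\rangle_A\le\eta\beta\ell q+\mathrm{negl}.\tag{4}$$

**3. The difference is bounded by a fidelity.** Write
$$\sigma^{(i)}=\mathbb E_c[M\tau^cM^\dagger\mid c_i=1]/q,\qquad F_i(\cdot)=F(B_i|B_{A\setminus\{i\}}\bar E).$$
Superpose the vectors $(P_c\Pi_{i,b}\otimes M)\phi_a$ over $X$, over $a\in\{0,1\}^{A\setminus\{i\}}$, and over $c$ with $c_i=1$. Use amplitudes $\sqrt{\Pr[X]\Pr[c\mid c_i=1]/q}$, and keep a copy of $(X,a,c)$ alongside $D$.

For $b=0,1$, this purifies the two conditional states of $\sigma^{(i)}$. The score $s_i$ is a contraction on the purifying system. By Uhlmann's theorem, the cross term (2) satisfies
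$$\langle R_i\otimes N\rangle_{A\setminus\{i\}}-\langle R_i\otimes N\rangle_A\le\beta q\,F_i(\sigma^{(i)}).$$
Subtracting (4) from (3) gives
$$\frac1\ell\sum_{i\in I}F_i(\sigma^{(i)})\ge1-2e-10\eta-\mathrm{negl}.\tag{5}$$

**4. Conditioning on $c_i=1$ changes little.** Let $\mu=\bigotimes_i\mu_i$ be the challenge distribution, and put
$$\hat\sigma=\sum_c\mu(c)|c\rangle\langle c|\otimes M\tau^cM^\dagger/q.$$
Then $\hat\sigma\le\mu\otimes M\tau^*M^\dagger/q$, and so
$$\sum_iD(\hat\sigma_{C_iB\bar E}\|\mu_i\otimes\sigma)\le D(\hat\sigma\|\mu\otimes\sigma)\le D(\hat\sigma\|\mu\otimes M\tau^*M^\dagger)\le\log\frac1q.$$
The first inequality is subadditivity of conditional entropy. The second uses $D(\sigma\|M\tau^*M^\dagger)\ge0$. Pinsker's inequality yields
$$\frac1\ell\sum_{i\in I}\|\sigma^{(i)}-\sigma\|_1\le\frac1\beta\sqrt{\frac{2\log(1/q)}{\ell}}=o(1).$$
Since $\|\sqrt Y-\sqrt Z\|_2^2\le\|Y-Z\|_1$ for positive operators and $\mathrm{Tr}\,\sigma^{(i)}\le1/\beta$,
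$$|F_i(\sigma^{(i)})-F_i(\sigma)|\le4\sqrt{\|\sigma^{(i)}-\sigma\|_1/\beta}.$$
By (5), the average of $F_i(\sigma)$ is at least $1-2e-12\eta$ for large $\lambda$.

**5. Conclusion.** The chain rule and strong subadditivity give
$$H(B_I|B_{A\setminus I}\bar E)\ge\sum_{i\in I}H(B_i|B_{A\setminus\{i\}}\bar E).$$
Apply Lemma 4 and the concavity of $h$. $\square$

### 3.3 Entropy accumulation

**Lemma 10.** For $L'=2^{3\eta n}L$, the quantity $g_{L'}(B|\bar E)_\tau$ is negligible.

*Proof.* Fix a constant $\xi>0$. If $\mathrm{Tr}\,\tau<\lambda^{-\xi}$, then $g_{L'}<\lambda^{-\xi}$.

Otherwise, apply Lemma 3 to $\tau/\mathrm{Tr}\,\tau$ with $\theta=\xi\log\lambda/n$. The contractions that arise satisfy $\mathrm{Tr}(M\tau M^\dagger)\ge\lambda^{-2\xi}$. Lemma 9 and strong subadditivity therefore verify the hypothesis. Since $\theta\ell\to0$ and $m\ell\ge(1-\eta)n$ for large $\lambda$,
$$H_{1+\theta}(B|\bar E)\ge\big(1-h(e+6\eta)-2\eta\big)n\ge\log L'+\eta n.$$
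The last step uses (1). Lemma 2(b) gives $g_{L'}\le\lambda^{-\eta\xi/2}$, and $\xi$ was arbitrary. $\square$

It remains to compare the bits measured early with the actual output.

**Lemma 11.** The quantity $g_L(O|C\bar E)_{\rho[\psi]}$ is negligible.

*Proof.* By Lemma 6 it suffices to treat the fixed rewound state $\phi$. For $b\in\{0,1\}^{S\cap A}$, let $\Pi_b^c$ project onto the answers to $c$ whose first bits on $S\cap A$ are $b$. We first show that
$$\mathbb E\sum_b\|\Pi_b^cP_c\phi-P_c\phi_b\|^2\le\mathrm{negl}.\tag{6}$$

Put $Z_i=\Pi_{i,0}-\Pi_{i,1}$ and $Z(z)=\prod_iZ_i^{z_i}$. Define $Z_i^c$ and $Z^c(z)$ in the same way from the answer to $c$. By Parseval's identity, the left side of (6) equals
$$\mathbb E\,\mathbb E_z\|Z^c(z)P_c\phi-P_cZ(z)\phi\|^2,$$
with $z$ uniform in $\{0,1\}^{S\cap A}$. Move the factors across $P_c$ one at a time, using
$$Z_i^cP_c-P_cZ_i=2\Pi_{i,0}^cP_c\Pi_{i,1}-2\Pi_{i,1}^cP_c\Pi_{i,0}.$$
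Each product on the right acts on $Z(z_{<i})\phi$, an efficiently preparable vector in the range of $V_{c'}$. Its mean squared norm is at most the probability of finding a claw by reading opening $i$ first under $c'$ and then under $c$. The triangle inequality proves (6).

Now take $\gamma=2^{-\eta n}$ in Lemma 2(c), and proceed in three steps.

1. By Lemma 7(i), we may replace acceptance by $P_c$. Lemma 2(c) then gives $g_L(O|C\bar E)\le2g_{L/\gamma}(O_A|C\bar E)+\mathrm{negl}$.
2. A list $Q$ for $O_A$ has value $\mathbb E\sum_b\|(\Pi_b^cP_c\otimes Q_b^{1/2})\phi\|^2$. By (6), this is negligibly close to $\langle P_c\otimes Q\rangle_{S\cap A}$. By Lemma 8, it is negligibly close to $\langle P_c\otimes Q\rangle_A$. The latter is at most $g_{L/\gamma}(B_{S\cap A}|C\bar E)$ in the experiment of Section 3.2.
3. Discard challenges with more than $2\beta n$ ones, at negligible cost. Apply Lemma 2(c) with $U=B_{S\cap A}$, $V=C$, $K_1=2^{h(2\beta)n}$ and $K_2=2^{2\beta n}$. By (1), $K_1K_2L/\gamma^2\le L'$.

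Together these give $g_L(O|C\bar E)_{\rho[\phi]}\le4g_{L'}(B|\bar E)_\tau+\mathrm{negl}$. Apply Lemma 10. $\square$

### 3.4 Randomness rates

**Theorem 12.** Assume an NTCF family as in Section 2.2. For every $e\in[0,1/2)$ and $\delta>0$ there is $\beta_0>0$ with the following property. Run Protocol 1 with $r=1$, constant $\beta\in(0,\beta_0]$, and polynomially bounded $n$ satisfying $n/(t+1)=\omega(\log^2\lambda)$. For every efficient device there is a negligible $\nu$ such that, whenever $\varepsilon=\sqrt{\nu/\Pr[\Omega]}<1$,
$$H_{\min}^\varepsilon(O|C\bar E)_{\rho_{|\Omega}}\ge\big(1-h(e)-\delta\big)\frac{n}{t+1}.$$

*Proof.* For $t=0$, combine Lemma 11 with Lemma 2(a).

For general $t$, put $n_0=\lfloor n/(t+1)\rfloor$. Choose $\eta'>0$ with $e+\eta'<1/2$ and $h(e+\eta')+2\eta'\le h(e)+\delta/2$. Choose $t+1$ disjoint random groups of $n_0$ positions.

On acceptance, some group has no invalid opening. By Hoeffding's inequality, the probability of accepting while some group has more than $(e+\eta')\beta n_0$ invalid equations is negligible. Fix groups with this property. Up to negligible probability, $\Omega$ then implies that some group passes Protocol 1 with $n_0$ instances, no forgiven openings, and tolerance $e+\eta'$.

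For each group, include the other positions' keys and challenges in the device's initial state. Give the adversary copies of them, together with their trapdoors. The other images form the appended string allowed above.

Lemma 11, with $e+\eta'$ and $\delta/2$, shows that the list-guessing probability of the group's output is negligible on the event that the group passes. Lemma 2(c) extends this to all of $O$, at a cost of $\eta'n_0$ in the logarithm of the list size. Sum over the groups and apply Lemma 2(a). $\square$

**Proposition 13.** For $t=0$, the rate $1-h(e)$ in Theorem 12 cannot be increased.

*Proof.* For $e=0$ this holds because $O$ has at most $n$ bits given $C$ and acceptance. Otherwise, fix $e'\in(0,e)$. The device and adversary share $n$ copies of
$$\sqrt{1-e'}\,|+\rangle|0\rangle+\sqrt{e'}\,|-\rangle|1\rangle.$$
The device runs the honest procedure on its halves. Up to negligible error, all openings are valid and equations fail independently with probability $e'$. It is therefore accepted with overwhelming probability.

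Each standard-basis bit has conditional entropy $1-h(e')$. By the asymptotic equipartition property [Tom16], $H_{\min}^{1/2}(O|C\bar E)\le(1-h(e')+o(1))n$. Let $e'$ tend to $e$. $\square$

## 4. The limit of black-box accumulation

### 4.1 Black-box devices

A device for one batch has a *hidden register*, initially $|0\rangle$, and one unitary for each of its two replies. Each unitary is controlled by a question register and acts on the hidden register and an answer register.

A *black-box algorithm* may use any number of copies of the device. A query applies one of these unitaries, its inverse, or the reflection about the hidden initial state, possibly with a control. The algorithm may act arbitrarily on the question and answer registers. It has no other access to the hidden registers. This is the usual model for quantum rewinding; see, for example, [CCLY21].

The reductions of Section 3 have this form. The challenges, blocks and positions fixed in them can instead be sampled, since the bounds are needed only on average.

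Let $n\ge2$, $0\le t<n$, and let $\kappa$ be an integer with $1\le\kappa\le n$. Choose $p=2^{-g}$ with
$$\frac{t+1}{8n}<p\le\frac{t+1}{4n}.$$

We first define an efficient device $\mathcal D_0$. It runs the honest procedure coherently on qubits $|+\rangle$. Its hidden register holds a stage counter and copies of the keys, images and challenge. For each $i\in S$, it prepares a uniform superposition of hidden coins $\zeta_i\in\{0,1\}^g$. If $\zeta_i=0$, it writes an erasure symbol in place of the opening.

Each reply is a partial isometry $J$ that advances the stage counter. Its domain projector $P=J^\dagger J$ checks the stage, and that the answer register and unused hidden qubits are blank. We extend $J$ to the unitary
$$U=1-(P-J)(P-J)^\dagger,\tag{7}$$
which exchanges $v$ and $Jv$ for $v$ in the domain.

Given a unitary extension of $J$, one can implement (7) with one controlled use of that extension and one of its inverse. Indeed, prepare a control in $|-\rangle$, apply the extension, and erase the control using the stage counter. This maps $v$ in the domain to $(v-Jv)/\sqrt2$. Conjugating the reflection about the domain, with blank control, by this circuit gives $U$. In particular, black-box access to $\mathcal D_0$ can be simulated efficiently.

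### 4.2 A device with little entropy

We modify only the second reply, and only its part $J$ on the positions $S$. Fix the keys, images and challenge. Call them *regular* if every $y_i$ with $i\in S$ has exactly two openings, one for each bit. In the regular case, define for $z\in\{0,1\}^S$
$$|z\rangle=\bigotimes_{i\in S}\frac{|0,x_{i,0}\rangle+(-1)^{z_i}|1,x_{i,1}\rangle}{\sqrt2}.$$

Let $\Sigma=\{0,1\}\times\{0,1\}^g$. A word $\omega=(b_i,\zeta_i)_{i\in S}$ determines an answer $o(\omega)$ and a hidden state $|\omega\rangle=\bigotimes_i|b_i,x_{i,b_i},\zeta_i\rangle$. We have
$$J|z\rangle=|\Sigma|^{-|S|/2}\sum_\omega(-1)^{z\cdot b}|o(\omega)\rangle|\omega\rangle.$$

Call two words *equivalent* if they differ only in the bits $b_i$ at erased positions. Let $\Theta$ project the hidden register onto the span of the uniform superpositions over equivalence classes. Put $\chi_z(\omega)=(-1)^{z\cdot b}$ if no position in the support of $z$ is erased, and $\chi_z(\omega)=0$ otherwise. Then
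$$\Theta J|z\rangle=|\Sigma|^{-|S|/2}\sum_\omega\chi_z(\omega)|o(\omega)\rangle|\omega\rangle,\qquad J^\dagger\Theta J=\sum_z(1-p)^{|z|}|z\rangle\langle z|.\tag{8}$$
The decay in (8) is what the erasures provide. Put $d_*=\lceil2\kappa/p\rceil$ and $\Lambda=\sum_{|z|\le d_*}|z\rangle\langle z|$.

Next, take the polynomials of degree less than $2d_*$ over a field of size $2^{\lceil\log n\rceil+4}$. Evaluate each at $n$ fixed distinct points and keep $g+1$ bits of each value. This gives an indexed family $\mathcal C$ of words in $\Sigma^n$. Its letters are uniform and $2d_*$-wise independent, and
$$\log|\mathcal C|=O(\kappa\log n/p).$$
Below, words are added bitwise and restricted to $S$ where needed.

Add a hidden label register with basis $\{\emptyset\}\cup\mathcal C$. For a shift $v\in\Sigma^n$, define
$$J^{(v)}=(J-\Theta J\Lambda)\otimes|\emptyset\rangle+\frac1{\sqrt{|\mathcal C|}}\sum_{|z|\le d_*}\sum_{w\in\mathcal C}\chi_z(w+v)\,|o(w+v)\rangle|0\rangle|w\rangle\langle z|.\tag{9}$$
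For irregular data, put $J^{(v)}=J\otimes|\emptyset\rangle$.

**Lemma 14.** Every $J^{(v)}$ is an isometry.

*Proof.* The two terms in (9) have orthogonal ranges. By (8), the first has Gram operator $1-\Lambda J^\dagger\Theta J\Lambda$.

The Gram entries of the second are $\mathbb E_w[\chi_z(w+v)\chi_{z'}(w+v)]$. The integrand depends on at most $2d_*$ letters, so its expectation is the same as for a uniform word. The second Gram operator is therefore $\Lambda J^\dagger\Theta J\Lambda$. $\square$

For a function $f:\Sigma^n\to\Sigma^n$, define $\mathcal D_f$ by using
$$J_f=|\Sigma|^{-n/2}\sum_{j\in\Sigma^n}J^{(f(j))}\otimes|j\rangle$$
in place of $J$. The register $j$ is hidden. The unitaries are again given by (7), with the new registers blank before the second reply. For several batches, use one hidden register per batch and the same $f$.

**Lemma 15.** If $f$ is a permutation, a $q$-query black-box algorithm distinguishes $\mathcal D_f$ from $\mathcal D_0$ with advantage $O(q2^{-\kappa})$.

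*Proof.* We define an isometry $\mathcal W$ from the hidden register of $\mathcal D_0$ to that of $\mathcal D_f$. Let $\iota$ append the label $\emptyset$ and a uniform superposition over $j$.

- Before the last stage, $\mathcal W$ appends blank registers.
- At the last stage, it equals $\iota$ for irregular data and on the kernel of $\Theta$.
- On the range of $\Theta$, it maps the uniform superposition over a class to the uniform superposition of the states $|0\rangle|w\rangle|j\rangle$ with $w+f(j)$ in that class.

Since $f$ is a permutation, $w+f(j)$ is uniformly distributed. Both $\chi_z$ and $o$ are constant on classes. Comparing (8) with (9) therefore gives
$$J_f=\iota(J-\Theta J\Lambda)+\mathcal W\Theta J\Lambda.$$
Since $\mathcal WJ=\iota(1-\Theta)J+\mathcal W\Theta J$, we get
$$\|J_f-\mathcal WJ\|=\|(\iota-\mathcal W)\Theta J(1-\Lambda)\|\le2(1-p)^{d_*/2}\le2\cdot2^{-\kappa}.$$

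By (7), $\mathcal W$ intertwines the second unitaries of the two devices up to operator-norm error $O(2^{-\kappa})$. It intertwines the other queries exactly. It also commutes with the algorithm's own operations, because it acts only on hidden registers. Apply it to every copy and sum the errors over the queries. $\square$

### 4.3 The entropy and round bounds

**Theorem 16.** Consider Protocol 1 with $n\ge2$, $0\le t<n$, and any $r,\beta,e$. For every integer $\kappa\ge1$ there are an efficient device $\mathcal D_0$, a distribution over possibly inefficient devices $\mathcal D$, and a number
$$h_*=O\!\left(\frac{r\kappa\,n\log n}{t+1}\right)$$
with the following properties.

1. Every $\mathcal D$ in the support is accepted with probability at least $3/4-\mathrm{negl}$. Given $C$, its output lies in a fixed set of size $2^{h_*}$, except with negligible probability.
2. Every $q$-query black-box algorithm, even an unbounded one, distinguishes a random $\mathcal D$ from $\mathcal D_0$ with advantage $O(q^32^{-\kappa})$.

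*Proof.* If $\kappa>n$, take $\mathcal D=\mathcal D_0$, since the size bound is then trivial. Otherwise take $\mathcal D=\mathcal D_f$, where $f$ has the small-range distribution of Lemma 5 with $R=2^\kappa$.

A unitary extension of $J_f$ needs two queries to $f$: compute $f(j)$, apply an extension of $J^{(f(j))}$, and uncompute. Hence each query to $\mathcal D_f$ needs at most four queries to $f$. Since $|\Sigma|^n\ge2^\kappa$, Lemma 5 lets us replace $f$ by a random permutation at cost $O(q^32^{-\kappa})$. Lemma 15 then proves item 2.

In an actual execution, up to negligible error, the data are regular and the state on $S$ is $|z=0\rangle$. The first term of (9) vanishes on this state. The answer on $S$ is thus $o(w+f(j))$ for uniform $w$ and $j$. Given $C$, the output of a batch is a function of the word $w+f(j)$, which has at most $2^\kappa|\mathcal C|$ values. This gives $h_*=r(\kappa+\log|\mathcal C|)$.

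For both $\mathcal D_0$ and $\mathcal D_f$, the equation answers are honest and each opening is erased with probability $p$. By Markov's inequality, more than $t$ openings are erased with probability at most $pn/(t+1)\le1/4$. $\square$

A *falsifiable assumption* states that efficient algorithms have negligible advantage in a game against an efficient challenger. A *black-box proof of $h_0$ bits* is an efficient black-box algorithm $\mathcal R$, chosen independently of the device, with the following guarantee. It has non-negligible advantage in the game whenever it is given a family of devices, efficient or not, that is accepted with probability at least $2/3$ and has $H_{\min}^{1/2}(O|C)_{\rho_{|\Omega}}<h_0$.

**Corollary 17.** For polynomially bounded $n\ge2$ and $t<n$, a black-box proof for Protocol 1 from a true falsifiable assumption certifies at most
$$O\!\left(\frac{rn\log^3\lambda}{t+1}\right)$$
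bits. In particular, certifying $\Omega(n)$ bits with $t=\Omega(n)$ requires $r=\Omega(n/\log^3\lambda)$.

*Proof.* Take $\kappa=\lceil\log^2\lambda\rceil$ in Theorem 16. By item 1, any state within purified distance $1/2$ of the accepted state has weight at least $1/4$ on the stated sets, for large $\lambda$. Hence every $\mathcal D$ satisfies $H_{\min}^{1/2}(O|C)_{\rho_{|\Omega}}\le h_*+2$.

Let $a(\mathcal D)$ be the probability that $\mathcal R^{\mathcal D}$ wins the game. Apply item 2 to one run of the game and to two independent runs. This gives
$$\mathbb E\,a(\mathcal D)=a(\mathcal D_0)\pm\mathrm{negl},\qquad\mathbb E\,a(\mathcal D)^2=a(\mathcal D_0)^2\pm\mathrm{negl}.$$
Some family $\mathcal D$ therefore has $|a(\mathcal D)-a(\mathcal D_0)|\le\mathrm{negl}$. The algorithm $\mathcal R^{\mathcal D_0}$ is efficient, so its advantage is negligible. The same then holds for $\mathcal R^{\mathcal D}$, and $\mathcal R$ does not prove more than $h_*+2$ bits. $\square$

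These devices fail equation tests only with negligible probability. The corollary therefore also applies when both kinds of failure share one threshold, as in [MAF23].

## 5. Conclusion and outlook

The two tests respond differently to parallel repetition. If every opening must be valid, four messages approach the optimal rate for any equation error rate below one half. If a constant fraction of openings may be invalid, a black-box proof certifies only polylogarithmically many bits per batch. In that regime, the sequential structure used by Merkulov and Arnon-Friedman is nearly unavoidable for such proofs.

Several questions remain open.

1. Corollary 17 does not exclude proofs that use the device's circuit or hidden register. Is there an NTCF family for which an efficient device achieves the low entropy of Theorem 16?
2. The two bounds match for one batch, up to polylogarithmic factors. Is the certifiable entropy about $\min\{n,\,rn/(t+1)\}$ for every $r$?
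3. Theorem 16 concerns the output bits and erasure symbols. Does it extend to the images and equation answers?
4. Theorem 12 is asymptotic. What batch sizes does it need at a concrete security level?
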